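\documentclass[a4paper,preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\m}{\mathbf{m}}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{rem}{Remark}

\begin{document}
\begin{frontmatter}
\title{Dimension-free minimax exponents for derivative-based upper-bounds of sensitivity indices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Weighted mean squares of cross-partial derivatives bound total-interaction indices from above. Lamboni estimates all such bounds of order $k$ from one set of model runs, and asks for parametric rates that are free of the dimension. We determine how far this is possible for these bounds. The inputs are independent and rescaled to be uniform, and the operator norms of the first $\alpha\ge k+1$ derivatives have fourth moments at most one. For $n$ runs chosen before any output is seen, the minimax mean squared error of each bound, in the worst dimension, is $n^{-2/\kappa+o(1)}$. Here $\kappa$ is the larger of $(\alpha-1)/(\alpha-k)$ and $\kappa_0$, with $\kappa_0=2$ for $k\le3$, $\kappa_0=2+1/(2\alpha-3)$ for $k=4$, and $\kappa_0=\lceil k/2\rceil$ for $k\ge5$. The parametric exponent is thus reached exactly when $k\le3$ and $\alpha\ge2k-1$. The same exponent holds for uniformly bounded derivatives, except possibly when $k=4$ and $\alpha\ge7$. For $\alpha=k+1\ge4$ the error is of exact order $n^{-2/k}$, even among sequential designs.
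\end{abstract}
\end{frontmatter}

\section{Introduction}
Cross-partial derivatives are used to decide which inputs and interactions of a simulator can be neglected \cite{sobol09,roustant14,lamboni22}. Let the inputs $X_j$ be independent, with distribution functions $F_j$ and densities $\rho_j$. The total-interaction index of a set $u$ of $k$ inputs is at most
\begin{equation}\label{eq:ub}
\Sigma_u^{ub}:=\frac1{2^k}\,\E\Big[\big(\mathcal D^uf(\mathbf X)\big)^2\prod_{j\in u}\frac{F_j(X_j)[1-F_j(X_j)]}{\rho_j(X_j)^2}\Big],
\qquad \mathcal D^u:=\prod_{j\in u}\partial_j ,
\end{equation}
see \cite{lamboni22}. With $d$ inputs there are $\binom dk$ such bounds, and computing them one at a time is expensive.

Lamboni \cite{source} estimates all the derivatives $\mathcal D^uf(\mathbf x)$ from the same evaluations along $N$ random rays. For functions with $k+1$ bounded derivatives, the mean squared error (MSE) is $\mathcal O(N^{-1}d^k)$ with $k+1$ points per ray. For $k\ge2$ it is $\mathcal O(N^{-1/k}d^{2-1/k})$ with two points per ray \cite[Corollaries 4 and 3]{source}. These surrogates are then inserted in (\ref{eq:ub}) \cite[Proposition 1]{source}. That paper ends by asking for parametric rates without the curse of dimensionality.

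Other stochastic surrogates reduce the variance by orthogonal directions \cite{feng22} or complex steps \cite{fang26}, and minimax bounds are available for noisy gradients \cite{lam20}. These works concern a fixed point. For variance-based indices, bilinear formulas let many indices share their runs \cite{saltelli02,owen13}, at a cost that still grows with $d$. Random subsets of inputs give dimension-free tests for Boolean functions \cite{fischer04}, and the largest influence can be estimated at a dimension-free cost when the total influence is bounded \cite{maxinf}. We know of no published dimension-free minimax rate for the family (\ref{eq:ub}).

This paper answers the question of \cite{source} for that family. Under bounds on the first $\alpha\ge k+1$ derivatives, we give
\begin{itemize}
\item estimators of all the $\Sigma_u^{ub}$ from $n$ shared runs, with MSE bounds that do not involve $d$;
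\item the exact dimension-free rate $n^{-2/k}$ when $\alpha=k+1$, the main case of \cite{source}, and $k\ge3$;
\item the exact exponent for every $k$ and $\alpha$, for non-sequential designs and derivatives bounded in fourth mean;
\item the same exponent for uniformly bounded derivatives, apart from the case $k=4$, $\alpha\ge7$, where a gap remains.
\end{itemize}
The exponent changes regime as the smoothness increases. This recalls the elbow for integrated squared density derivatives \cite{bickel88}, although here the outputs are exact and the difficulty comes from the other inputs.

Section \ref{sec:pre} fixes the setting. Section \ref{sec:up} constructs the estimators, and Section \ref{sec:low} gives the lower bounds. Section \ref{sec:ill} tabulates the exponents, and Section \ref{sec:con} concludes. The proofs are in the appendices.

\section{Preliminary}\label{sec:pre}
For continuous positive densities on intervals, (\ref{eq:ub}) is unchanged when each $X_j$ is replaced by $2F_j(X_j)-1$. We work on that scale, and all smoothness conditions refer to it.

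\medskip\noindent
Assumption (A1): $\mathbf X$ is uniform on $\Omega=[-1,1]^d$, and $k\ge1$, $\alpha\ge k+1$ are fixed integers.

\medskip\noindent
The quantities to be estimated are, for $|u|=k$,
$$
\nu_u:=2^k\Sigma_u^{ub}=\E\Big[(\mathcal D^uf(\mathbf X))^2\prod_{j\in u}(1-X_j^2)\Big].
$$
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm. For $f\in C^\alpha(\Omega)$, put
$$
|f|_\alpha(\mathbf x):=\max_{1\le i\le\alpha}\ \sup_{|v|=1}\big|D^if(\mathbf x)[v,\dots,v]\big|,
\qquad
\F_{\alpha,p}:=\big\{f:\ \big\|\,|f|_\alpha\big\|_p\le1\big\}.
$$
We use $p=4$ and $p=\infty$, so that $\F_{\alpha,\infty}\subset\F_{\alpha,4}$. Membership in $\F_{\alpha,\infty}$ amounts to bounding the H\"older constants $M_1,\dots,M_\alpha$ of \cite{source} independently of $d$.

A procedure evaluates $f$ at $n$ or fewer possibly random points and returns an estimate $\widehat\nu_u$ for every $u$ of size $k$. It is \emph{sequential} if the points may depend on earlier outputs. The estimators of \cite{source} are non-sequential. The dimension-free minimax risk is
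$$
R_p(n):=\sup_{d\ge k}\ \inf\ \sup_{f\in\F_{\alpha,p}}\ \max_{|u|=k}\ \E\big[(\widehat\nu_u-\nu_u)^2\big],
$$
where the infimum is over non-sequential procedures. Define
\begin{equation}\label{eq:kappa}
\kappa:=\max\Big\{\frac{\alpha-1}{\alpha-k},\ \kappa_0\Big\},\qquad
\kappa_0:=\begin{cases}2&k\le3,\\ 2+\dfrac1{2\alpha-3}&k=4,\\ \lceil k/2\rceil&k\ge5.\end{cases}
\end{equation}
Positive constants $c,C$ depend only on $k$, $\alpha$ and, when present, a parameter $\eta$.

\section{Dimension-free estimators}\label{sec:up}
\subsection{Surrogates of derivatives along great circles}
We replace rays by perturbations that preserve the input distribution. Let $P=(P_1,\dots,P_d)$ be uniform on $\mathbb S=(S^2)^d$. The heights $X_j=\langle P_j,e_3\rangle$ are independent and uniform on $[-1,1]$, so $f$ can be viewed as a function on $\mathbb S$.

Let $\J_j=P_j\times\nabla_{P_j}$ be the vector of the three rotation generators of the $j$th sphere, and let $\J=(\J_1,\dots,\J_d)$. Then $\J_jf=(P_j\times e_3)\,\partial_jf$ and $|P_j\times e_3|^2=1-X_j^2$. The weight in $\nu_u$ is therefore the one produced by the sphere:
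\begin{equation}\label{eq:G}
G_u:=\Big(\bigotimes_{j\in u}\J_j\Big)f=\mathcal D^uf\ \bigotimes_{j\in u}(P_j\times e_3),\qquad \nu_u=\|G_u\|_2^2 .
\end{equation}

A \emph{step} from $P$ is a point $Q$ with $Q_j=P_j\cos\Theta_j+U_j\sin\Theta_j$. Here the $U_j$ are independent uniform unit tangent vectors, and the angles $\Theta_j\in[0,\pi]$ are independent of each other and of $(P,U)$. The Markov operator of a step is self-adjoint, commutes with $\J$, and is scalar on each product of spaces of spherical harmonics. In particular, any two such operators commute.

For $0<t\le1$, let $K_t$ be the step in which $Q_j$ has density proportional to $\exp(\langle P_j,Q_j\rangle/t^2)$. Given independent such steps $Q^1,\dots,Q^N$ from $P$, put
\begin{equation}\label{eq:sur}
\widehat G_u(P):=\frac1N\sum_{i=1}^N\big[f(Q^i)-f(P)\big]\bigotimes_{j\in u}\frac{P_j\times Q_j^i}{t^2}.
\end{equation}
The same $N+1$ runs serve every $u$.

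\begin{prop}\label{prop:sur}
Assume (A1) and $f\in\F_{k+1,4}$. Then $\E[\widehat G_u(P)\mid P]=K_tG_u(P)$ and
$$
\|\widehat G_u(P)-G_u(P)\|_4\le C\big(t+t^{1-k}N^{-1/2}\big).
$$
\end{prop}
\begin{proof} See Appendix \ref{app:first}. \end{proof}

\begin{rem}
With $t=N^{-1/(2k)}$, the MSE is $\mathcal O(N^{-1/k})$. This is the two-point rate of \cite[Corollary 3]{source} without its factor $d^{2-1/k}$. The error is here weighted as in (\ref{eq:G}) and averaged over the sample point, which is all that screening requires.
\end{rem}

\subsection{Functions with $k+1$ derivatives}
Combining (\ref{eq:sur}) over dyadic values of $t$, as in multilevel Monte Carlo \cite{heinrich98,giles08}, gives the next result.

\begin{theorem}\label{th:first}
Assume (A1) with $\alpha=k+1$. For $n\ge2$,
$$
R_4(n)\le C\begin{cases}n^{-1}&k=1,\\ n^{-1}\log^2n&k=2,\\ n^{-2/k}&k\ge3.\end{cases}
$$
\end{theorem}
\begin{proof} See Appendix \ref{app:first}. \end{proof}

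\subsection{Smoother functions}
To exploit more smoothness, we decompose $\nu_u$ according to the frequency in each input of $u$ and the overall frequency. Each piece is written as an inner product of two factors, each of which involves about half of $u$. This is in the spirit of the bilinear formula \cite[Theorem 4]{owen13}. Each factor is estimated by perturbing a sparse random set of inputs, and the effect of the unwanted inputs is removed by extrapolating in the sparsity.

\begin{theorem}\label{th:gen}
Assume (A1). For every $\eta>0$, we have $R_4(n)\le Cn^{-2/\kappa+\eta}$.
\end{theorem}
\begin{proof} See Appendix \ref{app:gen}. \end{proof}

\begin{rem}
Taking medians of $\mathcal O(\log(2d))$ independent repetitions estimates all $\binom dk$ bounds within $\epsilon$ simultaneously, with probability at least $0.99$. This takes $\epsilon^{-\kappa-o(1)}\log(2d)$ runs.
\end{rem}

\section{Lower bounds}\label{sec:low}
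\subsection{Many weak oscillations}
A model with few derivatives can contain more small oscillating interactions than there are runs.

\begin{theorem}\label{th:block}
Assume (A1) and $d\ge2kn$. Every procedure with $n$ runs, sequential or not, satisfies
$$
\sup_{f\in\F_{\alpha,\infty}}\max_{|u|=k}\E\big[(\widehat\nu_u-\nu_u)^2\big]\ge c\,n^{-2(\alpha-k)/(\alpha-1)}.
$$
\end{theorem}
\begin{proof} See Appendix \ref{app:block}. \end{proof}

\subsection{A parity hidden in the spectrum}
The second obstruction is a random trigonometric polynomial whose spectrum has a correlation among $k$ unknown inputs. At order four it becomes stronger when one of these inputs oscillates rarely but fast.

\begin{theorem}\label{th:par}
Assume (A1). As $n\to\infty$:
\begin{enumerate}
\item[(i)] $R_\infty(n)\ge n^{-2/\max\{2,\lceil k/2\rceil\}-o(1)}$;
\item[(ii)] if $k=4$, then $R_4(n)\ge n^{-(4\alpha-6)/(4\alpha-5)-o(1)}$.
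\end{enumerate}
\end{theorem}
\begin{proof} See Appendix \ref{app:par}. \end{proof}

\subsection{Minimax exponents}
\begin{corollary}\label{co:main}
Assume (A1), and let $\kappa$ be given by (\ref{eq:kappa}).
\begin{enumerate}
\item[(i)] $R_4(n)=n^{-2/\kappa+o(1)}$. In particular, $R_4(n)=n^{-1+o(1)}$ if and only if $k\le3$ and $\alpha\ge2k-1$.
\item[(ii)] $R_\infty(n)=n^{-2/\kappa+o(1)}$, except possibly when $k=4$ and $\alpha\ge7$. In that case $n^{-1-o(1)}\le R_\infty(n)\le n^{-2/\kappa+o(1)}$.
\item[(iii)] If $\alpha=k+1$ and $k\ge3$, both risks lie between $cn^{-2/k}$ and $Cn^{-2/k}$, also when sequential procedures are allowed.
\end{enumerate}
\end{corollary}
\begin{proof}
Combine Theorems \ref{th:first}--\ref{th:par} with $R_\infty\le R_4$. For $k=4$ and $\alpha\in\{5,6\}$, the maximum in (\ref{eq:kappa}) is $(\alpha-1)/(\alpha-4)$, so Theorem \ref{th:block} suffices.
\end{proof}

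\section{Illustration: the cost of screening}\label{sec:ill}
By Corollary \ref{co:main}, a root mean squared error $\epsilon$ on $\F_{\alpha,4}$ costs $\epsilon^{-\kappa+o(1)}$ non-sequential runs in the worst dimension. Table \ref{tab} lists the first values of $\kappa$. Pairs of inputs can be screened at nearly the Monte Carlo cost under the smoothness assumed in \cite{source}, and triples need one more derivative. At order four, the Monte Carlo exponent is approached but not reached. From order five on, it is not even approached.

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\hline
&$\alpha=k+1$&$\alpha=k+2$&$\alpha=k+3$&$\alpha=k+4$&$\alpha\to\infty$\\
\hline
$k=1,2$&2&2&2&2&2\\
$k=3$&3&2&2&2&2\\
$k=4$&4&$5/2$&$23/11$&$27/13$&2\\
$k=5$&5&3&3&3&3\\
$k=6$&6&$7/2$&3&3&3\\
$k=7$&7&4&4&4&4\\
\hline
\end{tabular}
\caption{Values of the exponent $\kappa$.}\label{tab}
\end{table}

\section{Conclusion}\label{sec:con}
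For the upper-bounds (\ref{eq:ub}), the dimension can be removed from the error at every order $k$. For non-sequential designs on $\F_{\alpha,4}$, the parametric exponent survives only when $k\le3$ and $\alpha\ge2k-1$.

Three points are left open: the exponent on $\F_{\alpha,\infty}$ for $k=4$ and $\alpha\ge7$, the factors hidden in $n^{o(1)}$, and the gain from sequential designs when $\kappa_0>(\alpha-1)/(\alpha-k)$. The construction of Theorem \ref{th:gen} has large constants and is meant to identify the exponent. No numerical experiments are reported.

\begin{appendices}
\section{Two lemmas}\label{app:lem}
Let $\mathcal L_j$ be minus the Laplacian of the $j$th sphere, that is, minus the sum of the squares of the components of $\J_j$. Its eigenvalues lie in $\{0\}\cup[2,\infty)$. Put $H_s^{(j)}=e^{-s\mathcal L_j}$ and $H_s=\prod_jH_s^{(j)}$. These are steps, and their angles satisfy $\|\Theta_j\|_4\le C\sqrt s$, because
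$$
\E(1-\cos\Theta_j)^2=1-2e^{-2s}+\tfrac13(1+2e^{-6s})\le Cs^2 .
$$
The first lemma is the Maurey--Pisier rotation argument \cite{pisier86}, applied on $\mathbb S$.

\begin{lemma}\label{le:step}
For a step $Q$ from a uniform $P$ and $\phi\in C^1(\mathbb S)$,
$$
\E\big[(\phi(Q)-\phi(P))^4\mid\Theta\big]\le3\,\E_P\Big[\Big(\sum_j\Theta_j^2|\J_j\phi(P)|^2\Big)^2\Big].
$$
Hence $\|\phi(Q)-\phi(P)\|_4\le2\max_j\|\Theta_j\|_4\,\|\J\phi\|_4$.
\end{lemma}
\begin{proof}
Fix $\Theta$ and rotate each pair $(P_j,U_j)$ in its plane by the angle $r\Theta_j$. The resulting $(P(r),U(r))$ has the law of $(P,U)$ for every $r\in[0,1]$. So $\frac d{dr}\phi(P(r))$ has the law of $\sum_j\Theta_j\langle\nabla_j\phi(P),U_j\rangle$, where $\nabla_j$ is the spherical gradient. Given $P$, the terms are independent, symmetric and bounded by $\Theta_j|\J_j\phi(P)|$. Expand the fourth moment, and apply Jensen's inequality to the integral over $r$.
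\end{proof}

\begin{lemma}\label{le:jack}
Let $f\in\F_{\alpha,4}$ and let $M\ge\alpha$ be a fixed integer. Then $\|\J f\|_4\le1$, $\|\J G_u\|_4\le C$ and
$$
\big\|\J(I-H_t^{(j)})^Mf\big\|_4\le C_M\min(t,1)^{(\alpha-1)/2}.
$$
\end{lemma}
\begin{proof}
A symmetric multilinear form attains its Euclidean norm on the diagonal. Hence $|\nabla\partial^\beta f|\le|f|_\alpha$ for every multi-index $\beta$ of order at most $\alpha-1$. The product rule gives the first two bounds. With $\Psi=\J f$, it also gives $|E\Psi|\le C|f|_\alpha$ for each product $E$ of at most $\alpha-1$ components of $\J_j$.

Write $H$ for $H^{(j)}$. By commutation, we must bound $\|(I-H_t)^M\Psi\|_4$. The operators $H_r$ are contractions of $L^4$, which settles the case $t\ge1$. In general,
$$
(I-H_t)^i\Psi=\Big(\int_0^tH_r\,dr\Big)^i\mathcal L_j^i\Psi\qquad(2i\le\alpha-1),
$$
which settles the case $\alpha-1=2i$. If $\alpha-1=2i+1$, apply in addition the bound $\|(I-H_t)\Psi'\|_4\le C\sqrt t\,\|\J_j\Psi'\|_4$ to $\Psi'=\mathcal L_j^i\Psi$. This bound follows by integrating along the great circle in the $j$th sphere.
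\end{proof}

\section{Proofs of Proposition \ref{prop:sur} and Theorem \ref{th:first}}\label{app:first}
\emph{The surrogate.} Differentiating the density of $Q$ with respect to $P_j$ produces the factor $t^{-2}P_j\times Q_j$, whose conditional mean is zero. Thus the conditional mean of (\ref{eq:sur}) is $(\bigotimes_{j\in u}\J_j)K_tf=K_tG_u$.

The variable $1-\cos\Theta_j$ is exponential with mean $t^2$, conditioned to lie in $[0,2]$. Hence $\|\Theta_j\|_q\le C_qt$ for every $q$. Since $|P_j\times Q_j|\le\Theta_j$, the conditional bound of Lemma \ref{le:step} shows that each summand of (\ref{eq:sur}) has $L^4$ norm at most $Ct^{-2k}t^kt$. The summands are independent given $P$, so
$$
\|\widehat G_u-K_tG_u\|_4\le Ct^{1-k}N^{-1/2}.
$$
Lemmas \ref{le:step} and \ref{le:jack}, applied to the $3^k$ components of $G_u$, give
\begin{equation}\label{eq:inc}
\|K_tG_u-G_u\|_4\le\|G_u(Q)-G_u(P)\|_4\le Ct .
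\end{equation}
This proves Proposition \ref{prop:sur}.

\medskip\noindent
\emph{The multilevel estimator.} Write $G=G_u$, $t_\ell=2^{-\ell}$ and $K_{(\ell)}=K_{t_\ell}$. Let $\widehat G_\ell$ be (\ref{eq:sur}) with $t=t_\ell$ and $N=t_\ell^{-2k}$, so that $\|\widehat G_\ell-G\|_4\le Ct_\ell$. Put $\nu^{(\ell)}=\|K_{(\ell)}G\|_2^2$. The difference $\nu_u-\nu^{(\ell)}$ is the expected conditional variance of $G(Q)$ given $P$. By (\ref{eq:inc}), it lies in $[0,Ct_\ell^2]$.

Let $Q,Q'$ be independent $K_{(a)}$-steps from $P$, and define
$$
\mathcal E(a,b):=\tfrac12\E\big|K_{(b)}G(Q)-K_{(b)}G(Q')\big|^2=\|K_{(b)}G\|_2^2-\|K_{(a)}K_{(b)}G\|_2^2 .
$$
Since the operators commute,
$$
\nu^{(\ell)}-\nu^{(\ell-1)}=\mathcal E(\ell-1,\ell)-\mathcal E(\ell,\ell-1).
$$
An unbiased estimator of $\mathcal E(a,b)$ is
$$
\tfrac12\big\langle\widehat G_b(Q)-\widehat G_b(Q'),\ \widehat G_b'(Q)-\widehat G_b'(Q')\big\rangle ,
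$$
where the four surrogates are independent given $(Q,Q')$. For $\{a,b\}=\{\ell-1,\ell\}$, each factor has $L^4$ norm at most $Ct_\ell$. So $\nu^{(\ell)}-\nu^{(\ell-1)}$ has an unbiased estimator with variance at most $Ct_\ell^4$ and cost at most $Ct_\ell^{-2k}$. The same bounds hold at level $0$ for the estimator $\langle\widehat G_0(P),\widehat G_0'(P)\rangle$ of $\nu^{(0)}$.

Average $2^{(k+2)(L-\ell)}$ independent copies at each level $\ell\le L$, and add the levels. With $S_L=\sum_{i=0}^L2^{-(k-2)i}$, the MSE is at most $C2^{-4L}S_L$ and the cost is at most $C2^{2kL}S_L$. The sum $S_L$ is of order $2^L$, $L+1$ or $1$ according as $k=1$, $k=2$ or $k\ge3$. Taking the largest affordable $L$ proves the theorem. For bounded $n$, the zero estimator suffices, since $\nu_u\le1$. \qed

\section{Proof of Theorem \ref{th:gen}}\label{app:gen}
Fix $\eta\in(0,1)$ and an integer $M\ge\max\{\alpha,k(1+1/\eta)\}$. For small $\epsilon>0$, put $\Xi=\epsilon^{-\eta}$. We construct a procedure with MSE at most $C\Xi^4\epsilon^2$ and at most $C\Xi^{2k+\kappa+2}\epsilon^{-\kappa}$ runs. Since $\eta$ is arbitrary, this proves the theorem.

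\medskip\noindent
\emph{Step 1: decomposition.} Write $u=\{j_1<\dots<j_k\}$. For $t_1,\dots,t_k,s>0$, let
$$
B_i=(I-H_{t_i}^{(j_i)})^M,\qquad f_s=(H_s-H_{2s})f .
$$
Denote the eigenvalue of $\mathcal L_j$ on a joint eigenspace by $\Lambda_j$, and put $\Lambda=\sum_j\Lambda_j$. The quadratic forms $\nu_u$ and $\|\J f\|_2^2\le1$ have multipliers $\prod_{j\in u}\Lambda_j$ and $\Lambda$. By scaling, $\int_0^\infty(1-e^{-t\Lambda_j})^{2M}t^{-2}dt$ is a constant multiple of $\Lambda_j$, and $\int_0^\infty(e^{-s\Lambda}-e^{-2s\Lambda})^2ds/s$ is constant for $\Lambda>0$. Therefore
\begin{equation}\label{eq:cald}
\nu_u=c_M\int\|B_1\cdots B_kf_s\|_2^2\ \frac{ds}s\prod_{i=1}^k\frac{dt_i}{t_i^2},
\end{equation}
with a known constant $c_M$.

Cut the domain into boxes. On a box, $s\in[\sigma,2\sigma)$ with $\sigma\in2^{\mathbb Z}$. For each $i$, either $t_i\in[\tau_i,2\tau_i)$ with $\tau_i\in\{1/2,1/4,\dots\}$, or $t_i\ge1$ and $\tau_i=1$. The box has measure at most $\prod_i\tau_i^{-1}$, and on it
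\begin{equation}\label{eq:mult}
1-e^{-t_i\Lambda_j}\le2\tau_i\Lambda_j .
\end{equation}
For nonempty $a\subseteq\{1,\dots,k\}$, put $\tau(a)=\min_{i\in a}\tau_i$, and let $\tau=\min_i\tau_i$. Lemmas \ref{le:step} and \ref{le:jack} give, for exponents $e_i\in\{1,2\}$,
\begin{equation}\label{eq:size}
\Big\|\prod_{i\in a}B_i^{e_i}f_s\Big\|_4^2\le C\sigma\,\tau(a)^{\alpha-1}.
\end{equation}
Put $\varrho=\sigma/\tau$ and $\Pi=\prod_i(\tau/\tau_i)$. A box thus contributes at most $CW$ to (\ref{eq:cald}), where
$$
W:=\sigma\tau^{\alpha-1}\prod_i\tau_i^{-1}=\varrho\,\tau^{\alpha-k}\Pi .
$$

\medskip\noindent
\emph{Step 2: discarded boxes.} By (\ref{eq:mult}), the integrand of (\ref{eq:cald}) has multiplier at most
$$
(2\tau\Lambda)^{2M}e^{-2s\Lambda}s\Lambda\le C\varrho^{-2M}\sigma\Lambda .
$$
So the contribution of a box is also at most $C\varrho^{1-2M}\tau^{1-k}\Pi$. Take the geometric mean of the two bounds, with weight $1/(2k)$ on this one. It is at most $C\varrho^{1-M/k}\tau^{1/2}\Pi$.

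The numbers $\varrho$, $\tau$ and $\tau/\tau_i$ are powers of two and determine the box. Summing geometric series, the boxes with $\varrho>\Xi$ contribute at most $C\Xi^{1-M/k}\le C\epsilon$. Likewise $\sum_{\varrho\le\Xi}W^\eta\le C\Xi$. Hence the boxes with $\varrho\le\Xi$ and $W\le\epsilon$ contribute at most $C\Xi^2\epsilon$.

We retain the boxes with $\varrho\le\Xi$ and $W>\epsilon$. By the same sum, there are at most $C\Xi^2$ of them. They satisfy $\sigma\le\Xi$ and $\tau\ge\epsilon/\Xi$.

\medskip\noindent
\emph{Step 3: estimating one factor.} For each retained box, Step 5 will choose nonempty sets $a,b$ with $a\cup b=\{1,\dots,k\}$, depending only on the box. Put $e_i=1$ for $i\in a\cap b$ and $e_i=2$ otherwise. Let $g_a=\prod_{i\in a}B_i^{e_i}f_s$, and define $g_b$ likewise. The integrand of (\ref{eq:cald}) equals $\langle g_a,g_b\rangle$.

Put $p_i=\sigma/(\Xi^2\tau_i)\le1/\Xi$, and fix $\theta\in\{1,\dots,M\}$. Independently for each of the $d$ inputs, assign the label $(i,\ell)$ with probability $\theta p_i$, for $i\in a$ and $0\le\ell\le2M$, and otherwise assign no label. This is possible once $\Xi\ge kM(2M+1)$.

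Starting from $P$, move each input with label $(i,\ell)$ by a heat step of time $\ell t_i$, and leave the others fixed. Then make two successive $H_s$-steps, reaching $Y_\theta$ and $Y_\theta'$. Let $w_\theta=\prod_{i\in a}w_{\theta,i}$, where
$$
w_{\theta,i}=\frac{(-1)^\ell}{\theta p_i}\binom{Me_i}{\ell}\quad\text{if input $j_i$ has label $(i,\ell)$ for some $\ell$,}
$$
and $w_{\theta,i}=0$ otherwise. Define
$$
A_a=\sum_{\theta=1}^M(-1)^{\theta-1}\binom M\theta\,w_\theta\,\big[f(Y_\theta)-f(Y_\theta')\big].
$$
This uses $2M$ runs. The points do not depend on $u$, which enters only through the weights.

Let $T_j=\sum_{i\in a}\sum_\ell p_i(I-H^{(j)}_{\ell t_i})$. By independence of the labels, $\E[A_a\mid P]=S_ag_a(P)$, where
$$
S_a=\sum_{\theta=1}^M(-1)^{\theta-1}\binom M\theta\prod_{j\notin\{j_i:\,i\in a\}}(I-\theta T_j).
$$
Each product is a Markov operator, so $S_a$ has norm at most $2^M$ on $L^2$ and on $L^4$.

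The eigenvalue $\gamma_j$ of $T_j$ lies in $[0,1/M]$, and $\gamma_j\le C\sigma\Lambda_j/\Xi^2$ by (\ref{eq:mult}). Up to sign, the multiplier of $I-S_a$ is the $M$th forward difference at $0$ of $\psi(\theta)=\prod_j(1-\theta\gamma_j)$. On $[0,M]$ all factors lie in $[0,1]$, so
$$
|\psi^{(M)}|\le\Big(\sum_j\gamma_j\Big)^M\le C(\sigma\Lambda)^M\Xi^{-2M}.
$$
The factor $H_s$ in $f_s=H_s(I-H_s)f$ absorbs $(\sigma\Lambda)^M$. This yields
\begin{equation}\label{eq:extra}
\|(I-S_a)g_a\|_2\le C\Xi^{-2M}\|(I-H_s)f\|_2\le C\Xi^{-2M}\sqrt\sigma .
\end{equation}

Given the labels, $Y_\theta$ is uniform and $Y_\theta'$ is an $H_s$-step from it. So $f(Y_\theta)-f(Y'_\theta)$ has conditional $L^4$ norm at most $C\sqrt\sigma$. Minkowski's inequality over the labels gives
\begin{equation}\label{eq:noise}
\big\|\E[A_a^2\mid P]\big\|_2\le C\sigma\sum_\theta\E w_\theta^2\le C\sigma\prod_{i\in a}p_i^{-1}.
\end{equation}

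\medskip\noindent
\emph{Step 4: estimating one box.} Draw $(t_1,\dots,t_k,s)$ from the normalized measure of the box, and draw $P$ uniformly. Given these, let $\bar A_a$ average $m_a=\lceil\tau(a)^{1-\alpha}\prod_{i\in a}p_i^{-1}\rceil$ independent copies of $A_a$. Construct $\bar A_b$ in the same way, conditionally independently. Return $c_M\bar A_a\bar A_b$ times the measure of the box.

By (\ref{eq:size}) and (\ref{eq:extra}), the bias is at most
$$
C\tau^{-k}\sigma\Xi^{-2M}\le C\epsilon^{-k}\Xi^{k+1-2M}\le C\epsilon .
$$
By (\ref{eq:size}) and (\ref{eq:noise}), $\|\E[\bar A_a^2\mid P]\|_2\le C\sigma\tau(a)^{\alpha-1}$, and likewise for $b$. Conditional independence and the Cauchy--Schwarz inequality bound the variance by $CV$, where
$$
V=W^2\big(\tau(a)\tau(b)/\tau^2\big)^{\alpha-1}\ge\epsilon^2 .
$$
Average $\lceil V/\epsilon^2\rceil$ independent copies, and sum over the retained boxes. The total MSE is at most $C\Xi^4\epsilon^2$. One box costs at most $C\Xi^{2k}\epsilon^{-2}W^2\mathcal C$ runs, where
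$$
\mathcal C:=\Big(\frac{\tau(a)\tau(b)}{\tau^2}\Big)^{\alpha-1}\max_{c\in\{a,b\}}\ \tau(c)^{1-\alpha}\prod_{i\in c}\frac{\tau_i}\sigma .
$$
Since $\kappa\ge2$ and $W>\epsilon$, the announced cost follows if we can choose $a,b$ with $\mathcal C\le(\Xi/W)^\kappa$.

\medskip\noindent
\emph{Step 5: choosing the split.} Put $x=\log(1/\tau)$, $z=\log(\tau/\sigma)$ and $z_i=\log(\tau_i/\tau)$. Renumber so that $0=z_1\le z_2\le\dots\le z_k\le x$. Then
$$
\log(1/W)=(\alpha-k)x+z+\sum_iz_i .
$$
We have $z\ge-\log\Xi$, and $\mathcal C$ increases with $z$. So it suffices to prove $\log\mathcal C\le\kappa\log(1/W)$ for $z\ge0$.

A \emph{shared} split has $a\cap b=\{1\}$ and $|a|,|b|\le\lfloor k/2\rfloor+1$. It gives
$$
\log\mathcal C=(\alpha-1)x+\max_{c\in\{a,b\}}\Big(|c|z+\sum_{i\in c}z_i\Big).
$$
For odd $k$ this is enough, because $\alpha-1\le\kappa(\alpha-k)$ and $|c|\le\lceil k/2\rceil\le\kappa$.

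Now let $k=2q$, $y=z_2$ and $\zeta=\sum_{i\ge2}(z_i-y)$. A shared split gives
$$
\log\mathcal C\le(\alpha-1)x+(q+1)z+qy+\zeta .
$$
A disjoint split with $|a|=|b|=q$, $1\in a$ and $2\in b$ gives
$$
\log\mathcal C\le(\alpha-1)x+qz+(\alpha+q-2)y+\zeta .
$$
Take the better of the two. We have $\log(1/W)=(\alpha-k)(x-y)+(\alpha-1)y+z+\zeta$. The terms in $x-y\ge0$ and $\zeta\ge0$ satisfy the required inequality, so it remains to check
$$
(\alpha-1+q)y+qz+\min\{z,(\alpha-2)y\}\le\kappa\,[(\alpha-1)y+z]\qquad(y,z\ge0).
$$
By piecewise linearity, three rays suffice. On $y=0$ we need $q\le\kappa$, which holds. On $z=0$ we use $q\le\alpha-1$ and $\kappa\ge2$. On $z=(\alpha-2)y$ we need
$$
(q+2)(\alpha-1)-1\le\kappa\,(2\alpha-3).
$$
For $q=1$ this holds with $2$ in place of $\kappa$. For $q=2$ it is an equality with $\kappa_0$ in place of $\kappa$. For $q\ge3$ it holds with $q$ in place of $\kappa$, since $(q-2)(\alpha-2)\ge1$. \qed

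\section{Proof of Theorem \ref{th:block}}\label{app:block}
Take disjoint sets $u_1,\dots,u_{2n}$ of size $k$, let $\lambda=\lceil n^{1/(2\alpha-2)}\rceil$, and put
$$
f_\theta(\mathbf x)=c_0\lambda^{-\alpha}\sum_{b=1}^{2n}\theta_b\prod_{j\in u_b}\sin(\pi\lambda x_j),\qquad\theta\in[1,2]^{2n}.
$$
The gradient has norm at most $Cc_0\lambda^{1-\alpha}\sqrt n\le Cc_0$. For $2\le i\le\alpha$ and $|v|=1$,
$$
|D^if_\theta[v,\dots,v]|\le Cc_0\lambda^{i-\alpha}\sum_b|v_{u_b}|^i\le Cc_0 .
$$
So $f_\theta\in\F_{\alpha,\infty}$ for a small constant $c_0$.

We have $\E[\cos^2(\pi\lambda X_j)(1-X_j^2)]=\frac13-(2\pi\lambda)^{-2}\ge\frac14$. Hence $\nu_{u_b}=\beta\theta_b^2$, with a known $\beta\ge c\lambda^{-2(\alpha-k)}$. Given a procedure, set $\widehat\theta_b=(\max\{\widehat\nu_{u_b},0\}/\beta)^{1/2}$. Since $\theta_b\ge1$, we have $|\widehat\nu_{u_b}-\nu_{u_b}|\ge\beta|\widehat\theta_b-\theta_b|$.

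Each run is a linear measurement of $\theta$. Fix the internal randomness of the procedure, and suppose first that $\theta$ is standard Gaussian in $\R^{2n}$. After $n$ sequential measurements, its conditional law is standard Gaussian on an affine subspace of dimension at least $n$. A ball has the largest Gaussian measure when it is centred at the mean, so for $0<\delta<1$,
$$
\mathbb P\big(|\widehat\theta-\theta|^2\le\delta n\big)\le\mathbb P(\chi_n^2\le\delta n)\le(e\delta)^{n/2}.
$$
The uniform law on $[1,2]^{2n}$ has density at most $(2\pi e^4)^n$ with respect to the Gaussian law. For a small absolute $\delta$, the same event thus has probability at most $1/2$ under the uniform law. It follows that $\E(\widehat\theta_b-\theta_b)^2\ge\delta/4$ for some $b$ and some $\theta\in[1,2]^{2n}$. The risk is therefore at least $\beta^2\delta/4\ge c\,n^{-2(\alpha-k)/(\alpha-1)}$. \qed

\section{Proof of Theorem \ref{th:par}}\label{app:par}
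Fix $\eta\in(0,1)$ and let $n$ be large. In this appendix, $\lesssim$ hides constants and fixed powers of $\log n$.

\medskip\noindent
\emph{Step 1: the random models.} Divide the inputs into a group $I_1$ of size $d_1$ and groups $I_2,\dots,I_k$ of size $D$. Let $\mathcal U$ consist of the sets with one input in each group. We use three choices of parameters.
\begin{enumerate}
\item[(a)] $\lambda=1$, $\omega=1/2$, $d_1=D=\lceil2\log_2n\rceil$, $\delta=1/(8\sqrt n)$.
\item[(b)] $\lambda=1$, $\omega=1/2$, $d_1=D=\lceil n^{(1+\eta)/\lceil k/2\rceil}\rceil$, $\delta=1/2$.
\item[(c)] $k=4$, $\lambda=\lceil n^{(1+\eta)/(8\alpha-10)}\rceil$, $D=\lambda^{2\alpha-2}$, $\omega=1/D$, $d_1=D^2/\lambda^2$, $\delta=1/2$.
\end{enumerate}
Let $\mu$ be the law of a frequency $\m\in\mathbb Z^d$ with independent symmetric coordinates. For $j\in I_1$, $|m_j|$ equals $\lambda$ with probability $\omega$ and is zero otherwise. For $j\notin I_1$, $|m_j|$ is uniform on $\{0,1\}$. Put
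$$
\xi_j=\mathbf 1_{\{m_j\ne0\}}-\mu(m_j\ne0),\qquad\chi_u=\prod_{j\in u}\xi_j .
$$

We add a very small rough component, which will prevent extrapolation from exact outputs. Let $\mathbf r'$ be uniform on $\{1,\dots,\lambda d\}^d$, and let $\mathbf r''$ be independent and uniform on $\{1-\lambda,\dots,\lambda d+\lambda\}^d$. Let $\rho$ be the law of $\mathbf r''-\mathbf r'$, whose coordinates are bounded by $2\lambda d$. With $\varepsilon=(\lambda d)^{-2\alpha-3}$, define
$$
\mu_0=\mu+\varepsilon^2\rho,\qquad\mu_u=(1+\delta\chi_u)\mu+\varepsilon^2\rho\quad(u\in\mathcal U).
$$
Under hypothesis $h\in\{0\}\cup\mathcal U$, let
$$
Z(\mathbf x)=\sum_\m\sqrt{\mu_h(\m)}\,g_\m\,e^{i\pi\langle\m,\mathbf x\rangle},\qquad f=\frac{\operatorname{Re}Z}{\sqrt D\,(\log n)^{C_0}},
$$
where the $g_\m$ are independent standard complex Gaussians and $C_0$ is a large constant.

\medskip\noindent
\emph{Step 2: smoothness.} We show that, under each hypothesis and with probability at least $0.99$, $f\in\F_{\alpha,\infty}$ in cases (a) and (b), and $f\in\F_{\alpha,4}$ in case (c). For $1\le i\le\alpha$, consider the Gaussian process $\operatorname{Re}D^iZ(\mathbf x)[v,\dots,v]$ on $\Omega\times\{|v|\le1\}$. It vanishes at $v=0$. Note that $\mu_h\le2\mu+\varepsilon^2\rho$. By the choice of $\varepsilon$, the part $\varepsilon^2\rho$ adds at most $Cd^{-1/2}(|\mathbf x-\mathbf x'|+|v-v'|)$ to the canonical distance, and at most $C$ to the variance.

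In cases (a) and (b), $\|\langle\m,v\rangle\|_{L^q(\mu)}\le C_q|v|$. So the process has bounded variance and canonical distance at most $C(|\mathbf x-\mathbf x'|+|v-v'|)$. Dudley's entropy bound \cite{lt91} gives an expected supremum of at most $C\sqrt{d\log d}\lesssim\sqrt D$. Markov's inequality concludes.

In case (c), fix $\mathbf x$. Write $w=(w',w'')$ for the parts of a vector inside and outside $I_1$. For $|v|\le1$, we claim that
\begin{equation}\label{eq:metric}
\big(\E_\mu\langle\m,w\rangle^2\langle\m,v\rangle^{2i-2}\big)^{1/2}\le C\big(\lambda\sqrt\omega\,|w'|+\lambda\max_j|w'_j|+|w''|\big).
\end{equation}
Expand the moment in joint cumulants. Only partitions of the $2i$ factors into blocks of even size contribute. For $j\in I_1$, the cumulant of $m_j$ of order $2r$ has modulus at most $C\lambda^{2r}\omega$. This is at most $C$ for $r\le\alpha-1$, and at most $C\lambda^2$ for $r=\alpha$. The latter order occurs only in a block containing both copies of $w$. The inputs of $I_1$ therefore contribute to a block at most
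\begin{itemize}
\item $C$, if it contains no $w$;
\item $C\lambda^2\omega|w'|^l$, if it has size two and contains $l\in\{1,2\}$ copies of $w$;
\item $C(\lambda\max_j|w_j'|)^l$, if it is larger and contains $l\in\{1,2\}$ copies of $w$.
\end{itemize}
The other inputs contribute at most $C|w''|^l$, for $l\in\{0,1,2\}$. Since $\lambda^2\omega\le1$, this proves (\ref{eq:metric}).

Apart from the rough component, the canonical distance between $v$ and $v+w$ is thus bounded by the right side of (\ref{eq:metric}). At radius $t\le1$, the Euclidean unit ball of $\R^r$ has entropy at most $r\log(3/t)$ in its own norm. In the maximum norm its entropy is also at most $Ct^{-2}\log(2r)$, by the dual Sudakov inequality \cite{lt91}. Dudley's bound now gives
$$
\E\,|\operatorname{Re}Z|_\alpha(\mathbf x)\lesssim\lambda\sqrt{\omega d_1}+\lambda+\sqrt D\le3\sqrt D .
$$
The fourth moment of a Gaussian seminorm is at most a constant times the fourth power of its mean \cite{lt91}. Integrating over $\mathbf x$ and applying Markov's inequality proves the assertion.

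\medskip\noindent
\emph{Step 3: separation.} Under hypothesis $h$,
$$
\E\,\nu_u(\operatorname{Re}Z)=\tfrac12\Big(\frac{2\pi^2}3\Big)^k\int\prod_{j\in u}m_j^2\,d\mu_h .
$$
Passing from $h=0$ to $h=u$ increases the integral by $\delta\lambda^2\omega(1-\omega)4^{1-k}$.

Each $\mu_h$ has atoms of mass at most $3\cdot2^{-D}$, and the characters are orthonormal on $\Omega$. So $\nu_u(\operatorname{Re}Z)$ is a nonnegative Gaussian quadratic form with largest eigenvalue at most $C(\lambda d)^{2k}2^{-D}$ and mean at most $C(\lambda d)^{2k}$. Its variance is at most $C(\lambda d)^{4k}2^{-D}$. In all three cases this is negligible compared with the squared difference of the means.

Consequently the means of $\nu_u(f)$ under $0$ and $u$ differ by some
\begin{equation}\label{eq:gap}
\Delta\gtrsim\delta\lambda^2\omega/D .
\end{equation}
Under each of these two hypotheses, $\nu_u(f)$ is within $\Delta/4$ of its mean with probability at least $0.99$.

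\medskip\noindent
\emph{Step 4: what a design observes.} Condition on the design $\mathbf x_1,\dots,\mathbf x_n$, which is independent of $f$, and reveal the complex values $Z(\mathbf x_l)$. Let $\mathcal S$ be the span of the $n$ functions $\m\mapsto e^{i\pi\langle\m,\mathbf x_l\rangle}$. Let $\mathbf e(\m)$ be the column formed by an orthonormal basis of $\mathcal S$ in $L^2(\mu_0)$.

The data are equivalent to a centred complex Gaussian vector of dimension at most $n$. Its covariance is $I$ under $0$ and $I+\delta A_u$ under $u$, where
$$
A_u=\E_\mu[\chi_u\,\mathbf e\mathbf e^*],\qquad\|A_u\|\le1 .
$$
The Kullback--Leibler divergence of $u$ from $0$ is
\begin{equation}\label{eq:kl}
\operatorname{tr}\big(\delta A_u-\log(I+\delta A_u)\big)\le\delta^2\operatorname{tr}A_u^2 .
\end{equation}
In case (a), this is at most $\delta^2n=1/64$.

For cases (b) and (c), we need a pointwise bound on $\mathbf e$. The following rank--trace argument is related to Vyb\'iral's variant of the Schur product theorem \cite{vybiral20}. Let $\phi\in\mathcal S$ and $\m\in\operatorname{supp}\mu$. Consider the matrix with entries $\phi(\m+\mathbf r-\mathbf r')$, for $\mathbf r,\mathbf r'\in\{1,\dots,\lambda d\}^d$. It has rank at most $n$ and constant diagonal $\phi(\m)$. Its squared trace is at most $n$ times its squared Frobenius norm. Hence, for independent uniform $\mathbf r,\mathbf r'$,
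$$
|\phi(\m)|^2\le n\,\E|\phi(\m+\mathbf r-\mathbf r')|^2\le n\,(1+2/d)^d\int|\phi|^2d\rho .
$$
Taking the supremum over unit vectors $\phi$ of $\mathcal S$ gives
\begin{equation}\label{eq:nik}
|\mathbf e(\m)|^2\le8n\varepsilon^{-2}\le n^C\qquad(\m\in\operatorname{supp}\mu).
\end{equation}

\medskip\noindent
\emph{Step 5: a matrix chaos bound.} Put $\Gamma=D^{\lfloor k/2\rfloor}$ in case (b) and $\Gamma=D$ in case (c). Let $p=\lceil\log(2n)\rceil$. We claim that Hermitian matrices $C_u$ of size at most $n$ with $\sum_{u\in\mathcal U}C_u^2\preceq I$ satisfy
\begin{equation}\label{eq:chaos}
\Big(\E_\mu\Big\|\sum_u\chi_uC_u\Big\|^p\Big)^{1/p}\lesssim\sqrt\Gamma .
\end{equation}

We use the iterated noncommutative Khintchine inequality \cite{hp93}, in the form \cite[Theorem 2.4]{blnv24}. Consider a sum $\sum\epsilon^{(1)}_{j_1}\cdots\epsilon^{(r)}_{j_r}C_{j_1\dots j_r}$ with independent random signs, where the index ranges and matrix sizes are at most $N$. A \emph{flattening} is the block matrix obtained by using some of the indices $j_1,\dots,j_r$ for block rows and the rest for block columns. The inequality bounds the expected operator norm of the sum by $C_r\log^{r/2}(2N)$ times the largest norm of a flattening. It extends to complex matrices by taking real and imaginary parts. By hypercontractivity \cite[Section 3.2]{dg99}, the $L^p$ norm is at most $C_rp^{r/2}$ times the $L^1$ norm.

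For our matrices, each block row and each block column of a flattening has norm at most one. So the squared norm of a flattening is at most the smaller of its numbers of block rows and block columns. In case (b), the $2\xi_j$ are independent signs and this minimum is at most $D^{\lfloor k/2\rfloor}$. This proves (\ref{eq:chaos}) in case (b).

In case (c), write the sum as $\sum_{j\in I_1}\xi_jN_j$, where each $N_j$ is a chaos of order three in the other groups. Condition on those groups. The $\xi_j$ are centred, with $|\xi_j|\le1$ and $\E\xi_j^2\le\omega$. Integrating the matrix Bernstein tail bound \cite{tropp12} bounds the conditional $L^p$ norm by
$$
C\sqrt{p\omega}\,\Big\|\sum_jN_j^2\Big\|^{1/2}+Cp\max_j\|N_j\| .
$$
The first norm is that of the block row $(N_j)_j$. This is a chaos of order three whose flattenings are flattenings of $(C_u)$. Their squared norms are at most $D^2$, because $d_1\le D^2$. The flattenings of a single $N_j$ have squared norms at most $D$, and the maximum over $j$ costs a factor $d_1^{1/p}\le C$ in $L^p$. The total is $\lesssim\sqrt{\omega D^2}+\sqrt D=2\sqrt D$, which proves (\ref{eq:chaos}).

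\medskip\noindent
\emph{Step 6: the average information.} We show that $T:=\sum_u\operatorname{tr}A_u^2\lesssim n\Gamma$. In case (b), this is an analogue for subspaces of the edge-isoperimetric bounds for powers of the hypercube \cite{rr22}. We borrow the reweighting idea of \cite{hkm23}. Assume $T>0$, and put
$$
B=\sum_uA_u^2+\frac TnI,\qquad C_u=\sqrt{T/n}\;B^{-1/2}A_uB^{-1/2},\qquad q(\m)=\mathbf e(\m)^*B\,\mathbf e(\m).
$$
Since $B^{-1}\preceq(n/T)I$ and $\sum_uA_u^2\preceq B$, we have $\sum_uC_u^2\preceq I$. Since $\E_\mu[\mathbf e\mathbf e^*]\preceq I$, we have $\E_\mu q\le\operatorname{tr}B\le2T$. By (\ref{eq:nik}), $q\le2Tn^C$ on the support of $\mu$. Interpolation then gives $\|q\|_{L^{p/(p-1)}(\mu)}\le CT$. By H\"older's inequality and (\ref{eq:chaos}),
$$
T=\E_\mu\Big[\mathbf e^*\Big(\sum_u\chi_uA_u\Big)\mathbf e\Big]\le\sqrt{n/T}\ \E_\mu\Big[q\,\Big\|\sum_u\chi_uC_u\Big\|\Big]\lesssim\sqrt{n/T}\;T\sqrt\Gamma .
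$$
Thus $T\lesssim n\Gamma$.

\medskip\noindent
\emph{Step 7: conclusion.} The average of (\ref{eq:kl}) over $u\in\mathcal U$ is $\lesssim n\Gamma/|\mathcal U|$, for every design. This equals $n/D^{\lceil k/2\rceil}$ in case (b), and $n/(d_1D^2)=n\lambda^{10-8\alpha}$ in case (c). Both are at most $n^{-\eta}$.

Now average over the design. In each of the three cases, there is a $u$ for which the divergence between the laws of the whole experiment is at most $1/64$. By Pinsker's inequality, their total variation distance is at most $0.1$.

Test $0$ against $u$ by comparing $\widehat\nu_u$ with the midpoint of the two means of Step 3. The two error probabilities add up to at least $0.9$. Removing the exceptional events of Steps 2 and 3 costs at most $0.04$. So under one of the two hypotheses, with probability at least $0.43$, the model belongs to the required class and $|\widehat\nu_u-\nu_u|\ge\Delta/4$. The minimax risk is therefore at least $c\Delta^2$. By (\ref{eq:gap}),
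$$
\text{(a)}\ \ \Delta^2\gtrsim n^{-1},\qquad
\text{(b)}\ \ \Delta^2\gtrsim n^{-2(1+\eta)/\lceil k/2\rceil},\qquad
\text{(c)}\ \ \Delta^2\gtrsim\frac{\lambda^4}{D^4}\gtrsim n^{-(1+\eta)\frac{4\alpha-6}{4\alpha-5}} .
$$
As $\eta$ is arbitrary, cases (a) and (b) prove (i), and case (c) proves (ii). \qed
\end{appendices}

\end{document}
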